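\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ev}{\mathrm{ev}}

\title{List-Decodable Linear Regression by Fractional Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
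We give a short proof of the theorem of Karmalkar, Klivans and Kothari on
list-decodable linear regression. Suppose that an $\alpha$ fraction of a set of
linear equations have certifiably anti-concentrated coefficients and a common
solution $\ell^*$, and that the others are adversarial. The theorem says that one
can efficiently list $O(1/\alpha)$ vectors, one of which is close to $\ell^*$.

Our algorithm solves a fractional covering problem in the $d$ coordinates of the
regressor. It has no variables for selecting inliers. The analysis compares the
optimum with two other solutions: zero, and the optimum plus a point mass at
$\ell^*$. The anti-concentration certificate is used once, for the population, and
is never transferred to the sample.

The hypothesis, list size, accuracy and success probability are those of the
original theorem. For certificates of degree $k$, the running time drops from
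$(kd)^{O(k^2)}$ to $(kd)^{O(k)}$.
\end{abstract}

\section{Introduction}

In this paper, we revisit linear regression when most of the training set is
written by an adversary, and we simplify the proof that it can be solved
efficiently.

A minority of inliers cannot determine the regressor, since the outliers may
imitate several other regressors. The \emph{list-decodable} model
\cite{BBV08,CSV17} therefore asks for a short list with one good entry. The first
efficient algorithms for regression in this model are due to Karmalkar, Klivans and
Kothari \cite{KKK19} and, independently, Raghavendra and Yau \cite{RY20}. Both
assume that the anti-concentration of the inliers has a sum-of-squares (SoS)
certificate. Some anti-concentration is needed even with unlimited time
\cite[Theorem 6.1]{KKK19}.

Later work improved the dependence on the accuracy, at the price of longer lists
\cite{BK21,IK22}, and found certificates for more distributions \cite{BKRTV24}.
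Statistical query lower bounds suggest that time $d^{\mathrm{poly}(1/\alpha)}$ is
unavoidable \cite{DKPPS21}. Mixtures of linear regressions with Gaussian covariates
and no adversary can be learned in fully polynomial time \cite{CQW27}.

\paragraph{List-Decodable Learning via Covering}
The simplest earlier proof that we know is the one in \cite{KKK19}, and its
framework is shared by \cite{RY20,BK21,BKRTV24}. It encodes a choice of inliers by
polynomial constraints on $n$ Boolean variables $w_i$ and a regressor $\ell$. It
then has four steps.
\begin{enumerate}
\item The certificate passes from the distribution to the sample, by concentration
for polynomials of subexponential variables (Lemma 5.5 there).
\item An SoS derivation from the constraints shows that if $w$ selects many inliers,
then $\ell$ is near $\ell^*$ (Lemma 4.1 there).
\item A perturbation calculation shows that a ``maximally uniform''
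pseudo-distribution does select many inliers (Lemma 4.3 there).
\item Each sample casts a vote for $\ell^*$, and the votes of the inliers are
accurate on average (Lemma 4.2 there).
\end{enumerate}
We keep the votes and remove the variables $w_i$ together with their constraints.
Step 2 then shrinks to a change of variable in the certificate, and Step 3 to two
comparisons of objective values. The sample needs no certificate, so Step 1 gives
way to the textbook uniform convergence bound for halfspaces, which assumes nothing
about tails.

\subsection{Our Results}

The model and the hypothesis come from \cite{KKK19}. All norms are Euclidean.

\begin{model}[Robust Linear Regression]
Let $0<\alpha<1$, let $D$ be a distribution on $\R^d$, and let $\|\ell^*\|\le1$. A
sample from $\Lin_D(\alpha,\ell^*)$ consists of $n$ pairs $(x_i,y_i)$. On an unknown
set $\cI$ of $m=\alpha n$ \emph{inliers}, the $x_i$ are independent draws from $D$
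and $y_i=\langle x_i,\ell^*\rangle$. An adversary picks the other pairs after seeing
the inliers.
\end{model}

Let $\cQ_k$ be the cone of polynomials in $u\in\R^d$ of the form
$s_0(u)+(1-\|u\|^2)s_1(u)$, where $s_0$ and $s_1$ are sums of squares of degree at
most $k$ and $k-2$. Thus $q\in\cQ_k$ means that $q\ge0$ has a degree $k$ SoS proof
from $\|u\|^2\le1$.

\begin{definition}[Certifiable Anti-Concentration]\label{def:ac}
$D$ is \emph{$k$-certifiably $(C,\delta)$-anti-concentrated} if there is a univariate
polynomial $p$ with $p(0)=1$ such that
\begin{equation}\label{eq:cert}
C\delta-\|u\|^2\,\E_{x\sim D}\,p(\langle x,u\rangle)^2\ \in\ \cQ_k .
\end{equation}
\end{definition}

This is the second condition of \cite[Definition 5.1]{KKK19}.\footnote{The informal
version in the introduction of \cite{KKK19} leaves out the factor $\|u\|^2$. Without
it, the inequality fails at $u=0$ whenever $C\delta<1$.} The first condition there
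keeps $p$ close to $1$ near the origin. We do not need it, and omitting it only
strengthens the theorem.

\begin{theorem}[List-Decodable Regression; cf.\ {\cite[Theorem 1.5]{KKK19}}]
\label{thm:main}
Let $0<\alpha<1$ and $\eta>0$, and let $D$ be $k$-certifiably
$(C,\alpha^2\eta^2/10C)$-anti-concentrated. There is an algorithm that, given a sample
from $\Lin_D(\alpha,\ell^*)$, returns a list $L$ of $O(1/\alpha)$ vectors such that,
with probability at least $0.99$, some $\ell\in L$ has $\|\ell-\ell^*\|<\eta$. A
sample of size $n=(kd)^{O(k)}$ suffices, and the running time is
$n^{O(1)}=(kd)^{O(k)}$.
\end{theorem}

As in the original proof, the probability is over the sample and the algorithm's
coins.

\begin{remark}[Scope]
Like the original, Theorem~\ref{thm:main} concerns noiseless inliers and lets the
algorithm depend on $D$. Our basic algorithm uses the polynomial $p$.
Remark~\ref{rem:oblivious} gives a variant that, like the algorithm of \cite{KKK19},
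does not know $p$. Remark~\ref{rem:noise} treats small additive noise. Which
distributions satisfy the hypothesis is a separate question, for which see
\cite[Section 5]{KKK19} and \cite{BKRTV24}.
\end{remark}

\paragraph{Related Ideas}
Rounding by votes is from \cite{KKK19}, which builds on a manuscript of Kothari and
Steurer. Testing an optimum against the planted solution appears in both
\cite{KKK19} and \cite{RY20}. Our objective has the prize-collecting form used in
facility location with penalties \cite{CKMN01}. In list-decodable learning,
\cite{CSV17} already balanced per-sample losses against one global size penalty.
Reweighting pseudo-moments by a square is a standard rounding step \cite{BKS15}, and
fitting a prior in order to report posterior means is the empirical Bayes method
\cite{Rob56}. Avoiding tail assumptions through VC bounds follows \cite{KM15}, and
empirical processes indexed by pseudo-expectations are used in \cite{DHPT24}. Our
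contribution is the covering relaxation for this problem and its analysis.

\section{Overview of the Technique}

This section is motivation only. The proof is in Section~\ref{sec:alg}.

\paragraph{An inefficient algorithm}
Suppose that we may buy vectors $\ell$ at price $m/2$ each, and must pay a fine of
$1$ for each equation that none of our vectors satisfies. Buying nothing costs $n$,
so an optimal purchase has at most $2/\alpha$ vectors. It also covers at least half
of the inliers, since otherwise it would pay to add $\ell^*$. If no wrong vector
satisfies $\alpha m/4$ inliers, then $2/\alpha$ wrong vectors cannot cover that many.
So $\ell^*$ was bought.

\paragraph{An efficient algorithm}
Replace the indicator that $\ell$ satisfies equation $i$ by $f_i(\ell)$, the square
of $p$ at half the residual. Replace the purchase by a nonnegative measure $\mu$ on
the unit ball. The cost now depends only on the low-degree moments of $\mu$, so we
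can relax to pseudo-moments. Both comparisons above survive, because the relaxed
feasible set is a convex cone that contains the point masses.

\paragraph{Rounding by votes}
Sample $i$ votes for the mean of $\mu$ reweighted by $f_i$. If an inlier is covered
and still votes far from $\ell^*$, then a certain nonnegative polynomial $g$ is large
at $x_i$. The certificate says that $g$ has small mean under $D$. Although $g$ depends
on the whole sample, no nonnegative low-degree polynomial of small mean is large on
many inliers. Hence many inliers vote well.

\section{Preliminaries}

We write $t_+=\max(t,0)$ and $N=\binom{d+k}{k}$. We may take $k$ even, since
$\cQ_k=\cQ_{k-1}$ for odd $k$. Condition \eqref{eq:cert} presupposes that $D$ has
finite moments of order $2\deg p$. Comparing degrees in it gives $2\deg p+2\le k$,
unless $D$ is the point mass at $0$, in which case we take $p=1$.

\subsection{Pseudo-measures}

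A \emph{pseudo-measure} is a linear functional $\mu$ on the polynomials in
$\ell\in\R^d$ of degree at most $k$ that is nonnegative on $\cQ_k$. It is a
pseudo-expectation on the unit ball whose mass $\mu[1]$ need not be $1$.
Pseudo-measures form a convex cone, which contains the evaluation
$\ev_{\ell^*}\colon q\mapsto q(\ell^*)$. The cone lies in $\R^N$ and is defined by
two semidefinite constraints, namely that the quadratic forms $h\mapsto\mu[h^2]$ and
$h\mapsto\mu[(1-\|\ell\|^2)h^2]$ are nonnegative.

Every monomial $q$ has $|\mu[q]|\le\mu[1]$, because $\mu[\ell_j^2h^2]\le\mu[h^2]$ and
$2|\mu[hh']|\le\mu[h^2]+\mu[h'^2]$. So the pseudo-measures of mass at most a given
bound form a compact set.

\subsection{Two classical facts}

The first fact is uniform convergence for halfspaces through the origin of $\R^N$,
applied to the vector of monomials of $x$.

\begin{fact}[Vapnik--Chervonenkis; see {\cite[Theorems 6.8 and 9.2]{SB14}}]
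\label{fact:vc}
There is an absolute constant $c_0$ with the following property. Let $(x_i)_{i\in\cI}$
be $m\ge c_0N$ independent draws from any distribution $D$ on $\R^d$. With probability
at least $0.995$, all polynomials $g$ of degree at most $k$ satisfy
\[
\tfrac1m\,|\{i\in\cI: g(x_i)>0\}|\le\Pr_{x\sim D}[g(x)>0]+0.03 .
\]
\end{fact}

Apply this to $g-t$ and integrate over $t\in[0,1]$. On the same event,
\begin{equation}\label{eq:vc}
\frac1m\sum_{i\in\cI}\min\{1,g(x_i)\}\le\E_{x\sim D}\,g(x)+0.03
\qquad\text{for all $g\ge0$ of degree at most $k$.}
\end{equation}

The second fact serves only to express the sample size in terms of $k$ and $d$.

\begin{fact}[A.\ A.\ Markov; see {\cite[Section 5.1]{BE95}}]\label{fact:markov}
A real univariate polynomial $h$ of degree at most $k$ satisfies
$\max_{[-1,1]}|h'|\le k^2\max_{[-1,1]}|h|$.
\end{fact}

\section{Algorithm for List-Decodable Regression}\label{sec:alg}

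We now prove Theorem~\ref{thm:main}. For each $i\in[n]$, put
\[
r_i(\ell)=\langle x_i,\ell\rangle-y_i,\qquad f_i(\ell)=p\bigl(r_i(\ell)/2\bigr)^2 .
\]
Each $f_i$ is a square of degree at most $k-2$. For an inlier,
$r_i(\ell)=\langle x_i,\ell-\ell^*\rangle$ and $f_i(\ell^*)=1$.

\begin{mdframed}
\begin{algo}[Cover and Vote]\label{alg:main}\mbox{}
\begin{description}
\item[Given:] A sample from $\Lin_D(\alpha,\ell^*)$ with $m=\alpha n\ge c_0N$.
\item[Output:] A list $L$ of $\lceil120/\alpha\rceil$ vectors.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Find a pseudo-measure $\mu$ that minimizes
\[
\cost(\mu)=\frac m2\,\mu[1]+\sum_{i=1}^n\bigl(1-\mu[f_i]\bigr)_+ .
\]
\item Give sample $i$ the vote $v_i=\mu[f_i\,\ell]/\mu[f_i]$, or $v_i=0$ if
$\mu[f_i]=0$.
\item Return the votes of $\lceil120/\alpha\rceil$ independent uniform indices
$i\in[n]$.
\end{enumerate}
\end{description}
\end{algo}
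\end{mdframed}

The minimum exists by compactness. Fix a minimizer $\mu$. Our first lemma bounds the
errors of the inliers' votes by the values of a single polynomial.

\begin{lemma}\label{lem:votes}
The function
$g(x)=\eta^{-2}\,\mu\bigl[\|\ell-\ell^*\|^2\,p(\langle x,\ell-\ell^*\rangle/2)^2\bigr]$
is a nonnegative polynomial of degree at most $k$, and
\begin{enumerate}
\item[(a)] $\E_{x\sim D}\,g(x)\le0.4\,\alpha^2\mu[1]$;
\item[(b)] $\eta^2g(x_i)\ge\mu[f_i]\,\|v_i-\ell^*\|^2$ for every $i\in\cI$.
\end{enumerate}
\end{lemma}

\begin{proof}
The argument of $\mu$ has degree at most $k$ in $x$, and for each $x$ it is a sum of
squares of degree at most $k$ in $\ell$. This gives the first claim.

(a) Substitute $u=(\ell-\ell^*)/2$ in \eqref{eq:cert}. Since
\[
1-\|u\|^2=\tfrac12(1-\|\ell\|^2)+\tfrac12(1-\|\ell^*\|^2)+\tfrac14\|\ell+\ell^*\|^2,
\]
the result lies in $\cQ_k$ as a polynomial in $\ell$. Applying $\mu$ gives
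$\frac{\alpha^2\eta^2}{10}\mu[1]-\frac{\eta^2}{4}\E_{x\sim D}\,g(x)\ge0$.

(b) We may assume $\mu[f_i]>0$. Then $\mu[f_i\cdot(\ell-v_i)]=0$, so
\[
\eta^2g(x_i)=\mu\bigl[f_i\|\ell-\ell^*\|^2\bigr]
=\mu\bigl[f_i\|\ell-v_i\|^2\bigr]+\mu[f_i]\,\|v_i-\ell^*\|^2 .
\]
The first term on the right is nonnegative, as $f_i\|\ell-v_i\|^2$ is a sum of
squares.
\end{proof}

Our second lemma says that $\mu$ has small mass and covers half of the inliers.

\begin{lemma}\label{lem:cover}
Let $U=\sum_{i\in\cI}(1-\mu[f_i])_+$. Then $\frac m2\mu[1]+U\le n$ and $U\le\frac m2$.
\end{lemma}

\begin{proof}
First, $\frac m2\mu[1]+U\le\cost(\mu)\le\cost(0)=n$. Next, adding $\ev_{\ell^*}$ to
$\mu$ raises $\mu[1]$ by $1$, lowers no $\mu[f_i]$, and makes $\mu[f_i]\ge1$ for all
$i\in\cI$. Hence
$\cost(\mu)\le\cost(\mu+\ev_{\ell^*})\le\cost(\mu)+\frac m2-U$.
\end{proof}

It remains to count the bad votes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
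If $\eta>1$, the list $\{0\}$ works, so let $\eta\le1$. Assume \eqref{eq:vc}, which
fails with probability at most $0.005$. It holds for all $g$ at once, and so it
applies to the polynomial of Lemma~\ref{lem:votes} however the outliers were chosen.

Call an inlier \emph{bad} if $\|v_i-\ell^*\|\ge\eta$. A bad inlier has
$g(x_i)\ge\mu[f_i]$ by Lemma~\ref{lem:votes}(b), and therefore
\[
\min\{1,g(x_i)\}+(1-\mu[f_i])_+\ge1 .
\]
Sum the left side over $\cI$. By \eqref{eq:vc}, Lemma~\ref{lem:votes}(a) and then
Lemma~\ref{lem:cover},
\begin{align}
\#\{\text{bad inliers}\}
&\le0.4\,\alpha^2m\,\mu[1]+0.03m+U\notag\\
&=0.8\alpha^2\Bigl(\frac m2\mu[1]+U\Bigr)+(1-0.8\alpha^2)\,U+0.03m\label{eq:count}\\
&\le(0.8\alpha+0.5-0.4\alpha^2+0.03)\,m=\bigl(0.93-0.4(1-\alpha)^2\bigr)m .\notag
\end{align}
Thus more than $m/20=\alpha n/20$ votes are at distance less than $\eta$ from
$\ell^*$. Step 3 misses all of them with probability at most
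$(1-\alpha/20)^{120/\alpha}\le e^{-6}<0.005$. The total failure probability is below
$0.01$.

Finally we bound the resources. The algorithm needs $n=O(N/\alpha)$ samples, and
$N\le(d+1)^k$. By \eqref{eq:cert}, the polynomial
$h(t)=t^2\,\E_{x\sim D}\,p(t\langle x,e_1\rangle)^2$ maps $[-1,1]$ into
$[0,\alpha^2/10]$. Two applications of Fact~\ref{fact:markov} give
$2=h''(0)\le k^4\alpha^2/10$. So $1/\alpha\le k^2$, and $n=(kd)^{O(k)}$ suffices.
With one slack variable per sample, Step 1 is a semidefinite program in $N+n$
variables with matrices of order at most $N$. The running time is therefore
$n^{O(1)}$.
\end{proof}

The proof is complete. We end with a remark on precision and two extensions.

\begin{remark}[Numerical Accuracy]
Step 1 need not be solved exactly. By Lemma~\ref{lem:cover} we may restrict it to
the compact convex set of pseudo-measures with $\mu[1]\le2/\alpha$. This set has an
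exact separation oracle. It contains a ball of radius $2^{-\mathrm{poly}(N)}$ around
the moments of the uniform distribution on $[-1/d,1/d]^d$, because there both
quadratic forms are positive definite with rational entries of polynomial size. The
ellipsoid method \cite{GLS88} thus finds a feasible $\mu$ whose cost is within $m/100$
of the minimum, in time polynomial in $n$ and the bit length of the sample and of $p$.
Both bounds in Lemma~\ref{lem:cover}, and hence the count \eqref{eq:count}, grow by at
most $m/100$. More than $m/20$ good votes remain.
\end{remark}

\begin{remark}[Working Without $p$]\label{rem:oblivious}
The same guarantee can be had knowing only $\alpha$ and $k$. Minimize
\[
\frac m2\,\mu[1]+\sum_{i=1}^n(1-\mu_i[1])_+
\]
over pseudo-measures $\mu,\mu_1,\dots,\mu_n$ such that each $\mu-\mu_i$ is a
pseudo-measure and $\mu_i[r_ih]=0$ whenever $\deg h<k$. This program also has size
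$n^{O(1)}$. Use the votes $v_i=\mu_i[\ell]/\mu_i[1]$, with $v_i=0$ if $\mu_i[1]=0$.

Both lemmas hold with $\mu_i[1]$ in place of $\mu[f_i]$. For Lemma~\ref{lem:cover},
add $\ev_{\ell^*}$ to $\mu$ and to every $\mu_i$ with $i\in\cI$.
Lemma~\ref{lem:votes}(a) is unchanged. For (b), note that $f_i-1$ is a multiple of
$r_i$, so
\[
\eta^2g(x_i)\ge\mu_i\bigl[f_i\|\ell-\ell^*\|^2\bigr]
=\mu_i\bigl[\|\ell-\ell^*\|^2\bigr]\ge\mu_i[1]\,\|v_i-\ell^*\|^2 .
\]
The count \eqref{eq:count} now applies as before.
\end{remark}

\begin{remark}[Additive Noise]\label{rem:noise}
Let $\zeta>0$ be given, and suppose that $|p|\ge\kappa>0$ on $[-\zeta,\zeta]$. Allow
noisy inlier labels, with $|r_i(\ell^*)|\le\zeta$ on a set $\cI'$ of at least $0.99m$
inliers. This holds if the mean squared noise on $\cI$ is at most $\zeta^2/100$. Then
we obtain the same conclusion with error $\eta/\kappa$.

To see this, replace the constraints $\mu_i[r_ih]=0$ of Remark~\ref{rem:oblivious} by
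$\mu_i[(\zeta^2-r_i^2)h^2]\ge0$ for $\deg h<k/2$. For $i\in\cI'$, the polynomial
$p((t-r_i(\ell^*))/2)^2-\kappa^2$ is nonnegative on $[-\zeta,\zeta]$. By the
Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{Sze75}, it equals
$a(t)^2+(\zeta^2-t^2)b(t)^2$, with both terms of degree at most $k-2$. Put
$t=r_i(\ell)$, multiply by $\|\ell-\ell^*\|^2$ and apply $\mu_i$. Since $\mu-\mu_i$
is a pseudo-measure, this gives
\[
\eta^2g(x_i)\ge\kappa^2\mu_i\bigl[\|\ell-\ell^*\|^2\bigr]
\ge\kappa^2\mu_i[1]\,\|v_i-\ell^*\|^2 .
\]
Lemma~\ref{lem:cover} holds with $U$ summed over $\cI'$. By \eqref{eq:count}, at most
$0.93m$ members of $\cI'$ have $\|v_i-\ell^*\|\ge\eta/\kappa$, which again leaves more
than $m/20$ good votes.
\end{remark}

\begin{thebibliography}{BKRTV24}\small

\bibitem[BBV08]{BBV08} M.-F. Balcan, A. Blum and S. Vempala.
A discriminative framework for clustering via similarity functions. STOC 2008.

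\bibitem[BE95]{BE95} P. Borwein and T. Erd\'elyi.
\emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem[BK21]{BK21} A. Bakshi and P. K. Kothari.
List-decodable subspace recovery: dimension independent error in polynomial time.
SODA 2021. arXiv:2002.05139.

\bibitem[BKRTV24]{BKRTV24} A. Bakshi, P. K. Kothari, G. Rajendran, M. Tulsiani and
A. Vijayaraghavan. Efficient certificates of anti-concentration beyond Gaussians.
FOCS 2024. arXiv:2405.15084.

\bibitem[BKS15]{BKS15} B. Barak, J. Kelner and D. Steurer.
Dictionary learning and tensor decomposition via the sum-of-squares method. STOC 2015.

\bibitem[CKMN01]{CKMN01} M. Charikar, S. Khuller, D. Mount and G. Narasimhan.
Algorithms for facility location problems with outliers. SODA 2001.

\bibitem[CQW27]{CQW27} Y. Cao, H. Qi and H. Wang.
Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

\bibitem[CSV17]{CSV17} M. Charikar, J. Steinhardt and G. Valiant.
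Learning from untrusted data. STOC 2017.

\bibitem[DHPT24]{DHPT24} I. Diakonikolas, S. B. Hopkins, A. Pensia and S. Tiegel.
SoS certifiability of subgaussian distributions and its algorithmic applications.
arXiv:2410.21194.

\bibitem[DKPPS21]{DKPPS21} I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas and
A. Stewart. Statistical query lower bounds for list-decodable linear regression.
NeurIPS 2021. arXiv:2106.09689.

\bibitem[GLS88]{GLS88} M. Gr\"otschel, L. Lov\'asz and A. Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[IK22]{IK22} M. Ivkov and P. K. Kothari.
List-decodable covariance estimation. STOC 2022. arXiv:2206.10942.

\bibitem[KKK19]{KKK19} S. Karmalkar, A. R. Klivans and P. K. Kothari.
List-decodable linear regression. NeurIPS 2019. arXiv:1905.05679.

\bibitem[KM15]{KM15} V. Koltchinskii and S. Mendelson.
Bounding the smallest singular value of a random matrix without concentration.
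\emph{Int. Math. Res. Not.}, 2015.

\bibitem[Rob56]{Rob56} H. Robbins. An empirical Bayes approach to statistics.
Third Berkeley Symposium on Mathematical Statistics and Probability, 1956.

\bibitem[RY20]{RY20} P. Raghavendra and M. Yau.
List decodable learning via sum of squares. SODA 2020. arXiv:1905.04660.

\bibitem[SB14]{SB14} S. Shalev-Shwartz and S. Ben-David.
\emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem[Sze75]{Sze75} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition.
American Mathematical Society, 1975.

\end{thebibliography}
\end{document}
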